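\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Sorting Proof of the Fuzzy Decomposition Theorem\\ for Functional Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a new proof of Chen's fuzzy decomposition theorem. The theorem concerns a reversible Markov chain on a finite state space, together with a fuzzy partition and couplings between adjacent classes. It bounds the Poincar\'e, modified log-Sobolev and log-Sobolev constants from below in terms of those of the projection and restriction chains and the quality of the couplings. We sort each class by the values of the test function, which turns the problem into one on a product space. The joint convexity of the three Dirichlet integrands, which is the key step of the earlier proofs, is no longer needed, and one argument covers all three inequalities. It rests on two classical facts, each proved here in a few lines.
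\end{abstract}

\tableofcontents

\section{Introduction}

Functional inequalities control how quickly a Markov chain approaches equilibrium, and they are easiest to prove for product chains, where the factors can be studied one at a time. Decomposition theorems extend this approach to chains that are not products. This paper shows that one such theorem, due to Chen \cite{chen} and, for exact partitions, to Hermon and Salez \cite{hs}, follows from the usual argument for products once the states have been put in the right order.

\subsection{Reversible Markov Chains and Functional Inequalities}

Let $\pi$ be a probability measure on a finite set $\Omega$, and let $Q$ be a Markov generator satisfying $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. Its Dirichlet form is
\begin{equation}\label{eq:dirichlet}
\cE(g,h):=-\E_\pi[h\,Qg]=\frac12\sum_{x\neq y}\pi(x)Q(x,y)\,\big(g(x)-g(y)\big)\big(h(x)-h(y)\big).
\end{equation}
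Write $\Var_\pi f=\E_\pi[f^2]-(\E_\pi f)^2$ and $\Ent_\pi f=\E_\pi[f\log (f/\E_\pi f)]$. The Poincar\'e, modified log-Sobolev and log-Sobolev inequalities all have the form
\begin{equation}\label{eq:FI}
\cE(A\circ f,\,B\circ f)\ \geq\ c\,\cR_\pi f\qquad\text{for all } f:\Omega\to(0,\infty),
\end{equation}
with the following choices:
\begin{center}
\begin{tabular}{lcccc}
 & $A(u)$ & $B(u)$ & $\cR$ & constant\\ \hline
Poincar\'e & $u$ & $u$ & $\Var$ & $\lambda(Q)$\\
modified log-Sobolev & $u$ & $\log u$ & $\Ent$ & $\alpha(Q)$\\
log-Sobolev & $\sqrt u$ & $\sqrt u$ & $\Ent$ & $\rho(Q)$
\end{tabular}
\end{center}
The constant in the last column is the supremum of the numbers $c\geq0$ for which \eqref{eq:FI} holds. See \cite{ds,bt} for the consequences for mixing times. All that we shall use about $A$ and $B$ is that they are nondecreasing.

\subsection{Decomposition Methods and Fuzzy Decomposition}

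A decomposition method separates the motion inside classes of states from the motion between classes. In the setting of \cite{chen}, a state may be shared among several classes. A \emph{fuzzy partition} indexed by a finite set $I$ is a family of functions $a_i:\Omega\to[0,1]$ with $\sum_{i\in I}a_i=1$. Class $i$ is the set $\Lambda_i:=\{a_i>0\}$. Every class is assumed to have positive weight, so that we may define
\[
\hat\pi(i):=\sum_{x\in\Omega}a_i(x)\pi(x)>0,\qquad \pi_i(x):=\frac{a_i(x)\pi(x)}{\hat\pi(i)}.
\]
Thus $\pi=\sum_i\hat\pi(i)\pi_i$. Exact partitions are those in which every $a_i$ is an indicator function.

The flow along an edge is shared among pairs of classes in the same way. For $x\neq y$ put
\begin{equation}\label{eq:w}
w_{ij}(x,y):=a_i(x)a_j(y)\pi(x)Q(x,y),\qquad\text{so that}\qquad \sum_{i,j\in I}w_{ij}(x,y)=\pi(x)Q(x,y).
\end{equation}
The \emph{restriction chain} $Q_i$ on $\Lambda_i$ and the \emph{projection chain} $\hat Q$ on $I$ are the generators with off-diagonal entries
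\[
Q_i(x,y):=a_i(y)Q(x,y),\qquad \hat Q(i,j):=\frac1{\hat\pi(i)}\sum_{x\neq y}w_{ij}(x,y).
\]
We have $\hat\pi(i)\pi_i(x)Q_i(x,y)=w_{ii}(x,y)$ and $w_{ij}(x,y)=w_{ji}(y,x)$. Hence $Q_i$ is reversible under $\pi_i$, and $\hat Q$ is reversible under $\hat\pi$.

\subsection{Main Result}

For each pair $(i,j)$ with $\hat Q(i,j)>0$, let $\kappa_{ij}$ be a coupling of $\pi_i$ and $\pi_j$. The \emph{quality} of these couplings is
\begin{equation}\label{eq:chi}
\chi:=\min\left\{\frac{w_{ij}(x,y)}{\hat\pi(i)\hat Q(i,j)\kappa_{ij}(x,y)}\ :\ \hat Q(i,j)>0,\ \kappa_{ij}(x,y)>0,\ x\neq y\right\}.
\end{equation}
We use the conventions $\min\varnothing=\infty$ and $0\cdot\infty=0$.

\begin{theorem}[Chen \cite{chen}]\label{thm:main}
Let $Q$ be a reversible Markov generator on a finite probability space. For any fuzzy partition as above and any couplings $\kappa_{ij}$ of quality $\chi$,
\begin{align*}
\lambda(Q)&\geq\min\Big\{\chi\lambda(\hat Q),\ \min_{i\in I}\lambda(Q_i)\Big\},\\
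\alpha(Q)&\geq\min\Big\{\chi\alpha(\hat Q),\ \min_{i\in I}\alpha(Q_i)\Big\},\\
\rho(Q)&\geq\min\Big\{\chi\rho(\hat Q),\ \min_{i\in I}\rho(Q_i)\Big\}.
\end{align*}
\end{theorem}

The contribution of this paper is the proof in Section \ref{sec:proof}. Given $f$, we sort each class by the values of $f$ and lay it out along $[0,1)$. This makes $f$ a function on the product $I\times[0,1)$. We then apply the inequality for $Q_i$ to each row and the inequality for $\hat Q$ to each column. The same words prove the bound for the best constant in \eqref{eq:FI} whenever $A$ and $B$ are nondecreasing and $\cR$ is $\Var$ or $\Ent$.

\section{Related Works and Examples}

Recursive decomposition goes back to Lu and Yau \cite{ly} and was developed for general finite chains by Jerrum, Son, Tetali and Vigoda \cite{jstv}. Other bounds have been obtained for overlapping covers \cite{mr}, for mixtures \cite{glr}, through operator factorizations \cite{qin} and through transport flows \cite{afst}.

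The closest work is \cite[Lemma 1]{hs}, which is Theorem \ref{thm:main} for exact partitions, and its extension in \cite{chen}. Both apply the inequality for $\hat Q$ to the class averages $i\mapsto\E_{\pi_i}f$. This calls for decomposition formulas for the variance and the entropy. It also calls for a comparison of the averages with the original values, which is made by Jensen's inequality after checking that each of
\[
(u-v)^2,\qquad (u-v)(\log u-\log v),\qquad (\sqrt u-\sqrt v)^2
\]
is jointly convex. Hermon and Salez single out this convexity as the crucial observation, and verify it through the three Hessians.

Here the inequality for $\hat Q$ is applied to values of $f$ itself, one from each class. The two decomposition formulas, the three convexity checks and Jensen's inequality are replaced by one use of $\log z\geq1-1/z$ and the fact that an intersection of two events is no more likely than either of them. The earlier proof is already short, so the gain is not mainly one of length. It is that there are fewer facts to verify, and none that is special to a particular Dirichlet integrand.

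The splitting \eqref{eq:w} and the way $\chi$ enters are taken from \cite{hs,chen}. The two lemmas of Section \ref{sec:proof} are classical. Lemma \ref{lem:sub} is the two-factor case of the Efron--Stein inequality and of the subadditivity of entropy \cite[Chapters 3 and 4]{blm}. Lemma \ref{lem:sort} is a form of the rearrangement inequality \cite[Chapter X]{hlp}; see \cite{css} for its formulation in terms of couplings. Sorting along fibres to lower an energy is the idea of Steiner symmetrization, and has been used on lattice graphs, for instance in \cite{hhh}. We are not aware of an earlier use of it to prove a decomposition theorem for Markov chains.

The first example is the model for the proof. The second shows why sorting is needed.

\begin{example}
Let $\Omega=I\times S$ carry a product measure $\mu\otimes\nu$, and let the two coordinates move independently with reversible generators $Q'$ and $Q''$. Take the classes $\{i\}\times S$ and couple them by keeping the second coordinate fixed. Then $\hat Q=Q'$, each $Q_i$ is a copy of $Q''$, and every ratio in \eqref{eq:chi} equals $1$. Theorem \ref{thm:main} becomes the tensorization of the three inequalities, so any proof of the theorem has to prove at least this.
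\end{example}

\begin{example}
Let $\pi$ be uniform on $\mathbb Z/6\mathbb Z$, and let the chain jump from $x$ to each of $x+1$, $x-1$ and $x+3$ at rate $1$. Take the classes $\{0,3\}$, $\{1,4\}$ and $\{2,5\}$. Coupling each class to the next by $x\mapsto x+1$, and to the previous one by $x\mapsto x-1$, gives $\chi=1$. These couplings do not identify $\Omega$ with a product, because following them once around the three classes leads from $x$ to $x+3$.

Given $f$, rewire the edges between classes as follows. Choose in each class a state where $f$ is smaller, and join these three states in a triangle. Join the other three states in a second triangle. The new graph is the product of a triangle and an edge. By the rearrangement inequality, the rewiring does not increase $\cE(A\circ f,B\circ f)$. The inequality for the product therefore implies the inequality for the original chain.
\end{example}

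\section{Proof}\label{sec:proof}

Fix $A$, $B$ and $\cR$ as in \eqref{eq:FI}, and a function $f:\Omega\to(0,\infty)$. Label the states $1,\dots,n$ so that $f$ is nondecreasing. Then $g:=A\circ f$ and $h:=B\circ f$ are nondecreasing too, and so
\[
\Delta(x,y):=\big(g(x)-g(y)\big)\big(h(x)-h(y)\big)\geq0,\qquad \Delta(x,x)=0.
\]
For $i\in I$ and $t\in[0,1)$ let
\[
X_i(t):=\min\big\{x:\ \pi_i(\{1,\dots,x\})>t\big\},\qquad f_t(i):=f\big(X_i(t)\big).
\]
Thus $X_i$ is a nondecreasing step function that takes the value $x$ on an interval of length $\pi_i(x)$.

\begin{lemma}[Subadditivity]\label{lem:sub}
$\displaystyle \cR_\pi f\ \leq\ \sum_{i\in I}\hat\pi(i)\,\cR_{\pi_i}f+\int_0^1\cR_{\hat\pi}f_t\,dt.$
\end{lemma}

\begin{proof}
Let $J\sim\hat\pi$ and let $T$ be uniform on $[0,1)$ and independent of $J$. Put $Z=f(X_J(T))$. Given $J=i$, the variable $Z$ has the law of $f$ under $\pi_i$, so unconditionally it has the law of $f$ under $\pi$. Given $T=t$, it has the law of $f_t$ under $\hat\pi$.

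Set $m=\E Z$, $p=\E[Z\mid J]$ and $q=\E[Z\mid T]$. For $\cR=\Ent$, the three terms in the statement are $\E[Z\log(Z/m)]$, $\E[Z\log(Z/p)]$ and $\E[Z\log(Z/q)]$, in that order. The right side minus the left side is therefore
\[
\E\Big[Z\log\frac{mZ}{pq}\Big]\ \geq\ \E\Big[Z-\frac{pq}{m}\Big]=0,
\]
by $\log z\geq1-1/z$ and the independence of $p$ and $q$. For $\cR=\Var$, apply this to $1+\varepsilon f$, which is also nondecreasing, and let $\varepsilon\downarrow0$, using $\Ent(1+\varepsilon f)=\frac{\varepsilon^2}{2}\Var f+O(\varepsilon^3)$.
\end{proof}

\begin{lemma}[Rearrangement]\label{lem:sort}
Every coupling $\kappa$ of $\pi_i$ and $\pi_j$ satisfies
\[
\int_0^1\Delta\big(X_i(t),X_j(t)\big)\,dt\ \leq\ \sum_{x,y}\kappa(x,y)\,\Delta(x,y).
\]
\end{lemma}

\begin{proof}
Expand $\Delta$. The terms $g(x)h(x)$ and $g(y)h(y)$ contribute equally to both sides, since the marginals agree. It remains to show that
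\[
\sum_{x,y}\kappa(x,y)\,g(x)h(y)\ \leq\ \int_0^1 g\big(X_i(t)\big)\,h\big(X_j(t)\big)\,dt
\]
for all nondecreasing $g$ and $h$, as the other cross term follows by exchanging them. Both sides are bilinear in $(g,h)$, and they agree if $g$ or $h$ is constant. So we may assume that $g$ and $h$ are the indicators of sets $U=\{k,\dots,n\}$ and $V=\{l,\dots,n\}$. The left side is then $\kappa(U\times V)\leq\min\{\pi_i(U),\pi_j(V)\}$. The right side equals this minimum, because $\{t:X_i(t)\in U\}$ and $\{t:X_j(t)\in V\}$ are final segments of $[0,1)$ of lengths $\pi_i(U)$ and $\pi_j(V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $c(\cdot)$ for the constant in \eqref{eq:FI}. Take any $\tau$ with
\[
0<\tau<\min\Big\{\chi c(\hat Q),\ \min_{i\in I}c(Q_i)\Big\};
\]
if there is none, there is nothing to prove. If $\chi=\infty$, replace it by a finite number large enough to preserve this inequality. In either case \eqref{eq:chi} gives $\chi\hat\pi(i)\hat Q(i,j)\kappa_{ij}(x,y)\leq w_{ij}(x,y)$ whenever $x\neq y$ and $\hat Q(i,j)>0$. Then
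\begin{align*}
\tau\,\cR_\pi f
&\leq\sum_{i}\hat\pi(i)\,\tau\,\cR_{\pi_i}f+\int_0^1\tau\,\cR_{\hat\pi}f_t\,dt\\
&\leq\frac12\sum_{i}\sum_{x\neq y}w_{ii}(x,y)\Delta(x,y)
 +\frac{\chi}{2}\sum_{i\neq j}\hat\pi(i)\hat Q(i,j)\int_0^1\Delta\big(X_i(t),X_j(t)\big)\,dt\\
&\leq\frac12\sum_{i,j}\sum_{x\neq y}w_{ij}(x,y)\Delta(x,y)\ =\ \cE(g,h).
\end{align*}
The first line is Lemma \ref{lem:sub}. The second applies \eqref{eq:FI} for $Q_i$ to $f|_{\Lambda_i}$ with constant $\tau$, and for $\hat Q$ to $f_t$ with constant $\tau/\chi$. The third uses Lemma \ref{lem:sort} with $\kappa=\kappa_{ij}$, followed by the bound above; for pairs with $\hat Q(i,j)=0$ it uses only $\Delta\geq0$. The final equality is \eqref{eq:dirichlet} together with \eqref{eq:w}.

Since $f$ was arbitrary, $c(Q)\geq\tau$ for every such $\tau$, which proves the theorem.
\end{proof}

\end{document}
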